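# Local AUC Optimisation and the Limits of Efficient Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix factorisations for implicit feedback are often trained to maximise the Area Under the ROC Curve (AUC). Users, however, see only the top of the list, whose quality is measured by the local AUC. We show that the two criteria differ sharply in what an efficient algorithm can achieve. At fixed rank and accuracy, a constant number of interactions per user lets exhaustive search maximise either criterion, and lets a polynomial-time algorithm maximise the AUC. In contrast, we construct correctly specified models of rank 24, with unboundedly many interactions per user, in which the true factors have local AUC at least 0.99 and every efficient recommender attains at most 0.01. The recommender need not output a factorisation. With $n$ items and rank $k$, even $(\log n)^{\Omega(\log k)}$ interactions per user are insufficient. For general algorithms the lower bound assumes a cryptographic conjecture on sparse noisy linear equations. For local algorithms and constant-depth circuits it is unconditional.

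## 1. Introduction

In implicit recommendation one observes a sparse binary matrix of interactions between $m$ users and $n$ items, and must order the items for each user. A standard approach scores each pair by an inner product of $k$-dimensional factors and fits the factors to a ranking criterion [17]. Dhanjal, Clémençon and Gaudel [11] develop this approach for the AUC. Since only a few items are ever displayed, they also reweight their objective towards the *local AUC* of [8]. Their theory covers only the unweighted objective, and on their two sparsest datasets the method beats its competitors on AUC while losing on precision. It is natural to ask whether the top of the list merely needs a better optimiser, or whether it needs more data.

We show that, for efficient algorithms, it needs more data. The reason is computational: exhaustive search over rank-$k$ factorisations maximises either criterion to accuracy $\epsilon$ from $O(k/\epsilon^2)$ interactions per user. For the AUC, a semidefinite program succeeds with a number of interactions per user that depends only on $k$ and $\epsilon$.

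Our main result, Theorem 3.4, rules out such an algorithm for the local AUC. For every $s\ge1$ it gives models of rank $3^{s+1}+15s$ with at least $(\log n)^{s/30}$ interactions per user. The true factors place a fraction $1-\epsilon$ of future interactions in the top $\ell$ positions. No efficient recommender places more than a fraction $\epsilon$ in the top $\ell/\epsilon$. In particular, no efficient method works with $\mathrm{poly}(k,\log n)$ interactions per user. For arbitrary efficient recommenders this rests on a special case of a conjecture in [3].

The obstacle to such a result is that a matrix entry depends on only two parameter vectors. Noisy equations in two unknowns are solved by spectral methods, so a hard system needs a third unknown. We show that a matrix of constant rank can read one, if it is attached to the most significant coordinate in which a user and an item differ. We then construct a graph on which the resulting equations have no short linear dependency.

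Section 2 gives the model and two reference algorithms. Section 3 proves the lower bound and the contrasting upper bounds. Section 4 reviews related work and Section 5 concludes.

**Notation:** Matrices are bold uppercase letters and vectors are bold lowercase letters. We write $[n]=\{1,\dots,n\}$, $\mathcal I(\cdot)$ for the indicator function, $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $|\mathbf P|$ for the sum of the entries of $\mathbf P$. Logarithms are to base 2.

## 2. Maximising Local AUC

### 2.1. A General Framework

Let $\mathbf P\in[0,1]^{m\times n}$ be nonzero. We observe a binary matrix $\mathbf X$ with independent entries and $\mathbb E\mathbf X=\mathbf P$. We call $d=|\mathbf P|/(m+n)$ the *number of interactions per user*. This is accurate up to a constant when $m$ and $n$ are comparable.

**Definition 2.1.** The matrix $\mathbf P$ is a *rank-$k$ model* if $\mathbf P_{ij}=f(\mathbf S_{ij})$ for a score matrix $\mathbf S$ of rank at most $k$ and a non-decreasing $f:\mathbb R\to[0,1]$.

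A ranking $\pi$ gives item $j$ the position $\pi_i(j)$ in the list of user $i$. For a non-increasing weight $\phi:[n]\to[0,1]$, its quality is

$$Q_\phi(\pi)=\frac1{|\mathbf P|}\sum_{i,j}\mathbf P_{ij}\,\phi(\pi_i(j)).$$

We use three weights:

| Criterion | $\phi(r)$ |
|---|---|
| $\mathrm{AUC}$ | $1-r/n$ |
| local AUC, $\mathrm{LAUC}_\ell$ | $(1-r/n)\,\mathcal I(r\le\ell)$ |
| recall, $\mathrm{Rec}_\ell$ | $\mathcal I(r\le\ell)$ |

Thus the AUC is the probability that the item of a fresh interaction outranks a uniformly drawn item. The local AUC also requires it to be in the top $\ell$. (In [11] users have equal weight and the comparison item is an unobserved one.) Note that $(1-\ell/n)\mathrm{Rec}_\ell\le \mathrm{LAUC}_\ell\le\mathrm{Rec}_\ell$.

A *rank-$k$ ranking* sorts each row of a matrix of rank at most $k$ in decreasing order, breaking ties by item index. Let $Q^*_{\phi,k}$ be the best quality of such a ranking. In a rank-$k$ model, sorting $\mathbf S$ is optimal among all rankings, for every $\phi$.

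### 2.2. Optimisation Algorithms

The first reference algorithm is *exhaustive search*, which maximises $\sum_{i,j}\mathbf X_{ij}\phi(\pi_i(j))$ over rank-$k$ rankings.

The second uses the max-norm [19]. Here $\|\mathbf H\|_{\max}$ is the minimum of $\max_i\|\mathbf u_i\|\max_j\|\mathbf v_j\|$ over factorisations $\mathbf H_{ij}=\mathbf u_i^T\mathbf v_j$. For a parameter $\rho$, solve

$$\max\ \langle\mathbf X,\mathbf H\rangle\quad\text{s.t.}\quad\|\mathbf H\|_{\max}\le\rho,\qquad \mathbf H_{ij}\le\sum_{r=1}^n\mathbf\Pi^i_{jr}\,\phi(r),\tag{1}$$

over $\mathbf H$ and doubly stochastic matrices $\mathbf\Pi^1,\dots,\mathbf\Pi^m$. Then draw $\pi_i$ from a Birkhoff decomposition of $\mathbf\Pi^i$. Optimisation (1) is a semidefinite program and can be solved to additive error 1 in polynomial time.

The lower bound applies to a much larger class. An *efficient recommender* is a family of randomised Boolean circuits, of size polynomial in $m+n$, that maps $\mathbf X$ to an arbitrary ranking. The circuits may depend on the distribution from which $\mathbf P$ is drawn.

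## 3. Hardness and Generalisation

Let $p$ be prime, let $\mu\in(0,1/2)$, and let $\mathbf B$ be a matrix over $\mathbb F_p$ with $M$ rows. A *noisy codeword* of $\mathbf B$ is $\mathbf B\boldsymbol\xi+\boldsymbol\eta$ with $\boldsymbol\xi$ uniform. The entries of $\boldsymbol\eta$ are independent, equal to zero with probability $1-\mu$ and otherwise uniform over the nonzero elements.

**Assumption 3.1.** Fix $p$, $\mu$ and $w\ge3$. Take a sequence of matrices with $M\to\infty$ and $w$ nonzero entries per row, in which every set of at most $2^{\sqrt{\log M}}$ rows is linearly independent. Then circuits of size polynomial in $M$ distinguish a noisy codeword from a uniform vector with advantage $o(1)$.

This is a weak form of an assumption of Applebaum et al. [3], who conjecture security exponential in the size of the shortest dependency. The idea goes back to Alekhnovich [1]. We discuss its status in Section 4. It is needed only for the matrices constructed next.

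### 3.1. The Candidate Graph

Fix $s\ge1$ and let $t$ be a large even integer. Asymptotic statements refer to $t\to\infty$. Put

$$g=t^6,\quad q=t^{sg},\quad D=\big\lfloor (t^{1/4}/8)^s\big\rfloor,\quad N=D\,(q^{t-1}/t)^s,\quad K=6st^2,\quad\Delta=2^{g/(10K)}.$$

Then $t^7\le\log N\le s^2t^7\log t$, and so for large $t$

$$(\log N)^{s/29}\le D\le(\log N)^s,\qquad \Delta\ge1+2^{\sqrt{\log(2DN)}}.\tag{2}$$

Each user or item $v$ has an *address* $(v_{r,l})\in[q]^{s\times t}$, consisting of $s$ *blocks* of $t$ coordinates. Every block has even sum for a user and odd sum for an item. A user and an item therefore differ in every block. They are *adjacent* if they differ in exactly one coordinate of each block.

If the ends of an edge $e=uv$ differ at $(r,l)$, we call $l$ the *level* of $e$ in block $r$. The *key* of $e$ in that block is

$$\kappa_r(e)=(r,l,u_{r,l+1},\dots,u_{r,t}).$$

Either end gives the same key. We attach an unknown $x_v\in\mathbb F_p$ to every vertex and an unknown $z_\kappa\in\mathbb F_p$ to every key, and label the edges by

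$$y_e=x_u+x_v+\sum_{r=1}^s z_{\kappa_r(e)}.\tag{3}$$

We want a graph on which any $\Delta$ of these linear forms are independent. The idea is that an edge lying between two edges of higher level has a key that is unlikely to occur elsewhere.

Call position $h$ of a word $l_1\cdots l_w$ *isolated* if there are $h_1<h<h_2$ such that $l_{h_1},l_{h_2}>l_h$ and all other letters strictly between positions $h_1$ and $h_2$ are smaller than $l_h$.

**Lemma 3.1.** *A uniform word in $[t]^{4t}$ has no isolated position with probability at most $(4t^{-1/4})^{4t}$.*

*Proof.* Call two positions equivalent if they have the same letter and no larger letter lies between them. The classes form a non-crossing partition. Indeed, suppose $a<b<c<d$ with $a\sim c$ and $b\sim d$. Then $l_b\le l_a=l_c\le l_b$, so all four positions are equivalent. There are at most $4^{4t}$ non-crossing partitions of $4t$ points.

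Suppose $h$ forms a class by itself. On each side, the nearest letter that is at least $l_h$, if there is one, is strictly larger. So $h$ is isolated unless $l_h$ exceeds all letters to its left or all letters to its right. At most $2t$ positions have this last property.

A word with no isolated position thus has at most $2t$ singleton classes, and at most $3t$ classes in all. There are at most $4^{4t}t^{3t}$ such words. ∎

Now take a rooted forest made of edges, and list its vertices in a depth-first order. A non-root vertex differs from its parent in $s$ coordinates, where it has *new values*. It is a *repeat* if one of these new values occurs, in the same coordinate, at an earlier vertex of the forest.

**Lemma 3.2.** *For large $t$ there are sets of at most $N$ users and at most $N$ items whose adjacency graph $G$ has the following properties.*

1. *There are at least $ND/2$ edges, and all degrees are at most $2D$.*
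2. *The girth is at least $g$.*
3. *For every path with $4t$ edges, the word of levels in some block has an isolated position.*
4. *Every rooted forest with $a\le\Delta$ vertices and at most $a/g$ roots has fewer than $a/(4K)$ repeats.*

*Proof.* Draw $N$ users and $N$ items with independent uniform addresses of the required parity. Given the address of a vertex, each vertex on the other side is adjacent to it with probability $(t/q^{t-1})^s=D/N$. A specified forest with $h$ edges is therefore present with probability $(D/N)^h$.

Conditionally on its presence, the addresses of the forest can be generated in order. Roots are uniform. Every other vertex copies its parent and, independently in each block, picks a uniform level and a uniform new value among the $q/2$ values of opposite parity. Hence all levels are independent and uniform. In a forest with $a$ vertices, each vertex is a repeat with probability at most $2sa/q$, given its predecessors.

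*Cycles.* Suppose a path $v_1,\dots,v_h$ rooted at $v_1$ has no repeats. Then $v_h$ differs from $v_1$ in every coordinate that changed along the path. So $v_h$ is adjacent to $v_1$ only if, in each block, all $h-1$ edges have the same level. A given vertex thus lies on a cycle shorter than $g$ with probability at most

$$\sum_{h=4}^{g}D^{h-1}\Big(t^{-s(h-2)}+\frac{2sh^2}{q}\Big)=o(1),$$

because $D\le t^{s/4}$ and $D^g\le q^{1/4}$.

*Paths.* By Lemma 3.1, the expected number of paths from a given vertex that violate property 3 is at most $\big(D\,4^st^{-s/4}\big)^{4t}\le2^{-4t}$.

*Forests.* There are at most $4^a$ shapes of ordered rooted forest on $a$ vertices. A shape with $c\le a/g$ roots has at most $(2N)^cD^{a-c}\le N^{a/g}D^a$ copies in expectation. Each copy has at least $a/(4K)$ repeats with conditional probability at most $2^a(2s\Delta/q)^{a/(4K)}$. Now $N^{1/g}\le t^{s^2t}$ and $2s\Delta\le\sqrt q$. The expected number of forests violating property 4 is therefore at most

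$$\sum_{a\ge1}\big(8D\,t^{s^2t-t^4/48}\big)^a\le1.$$

*Deletion.* Each degree has mean $D$ and variance at most $D$, and $\deg\cdot\,\mathcal I(\deg>2D)\le2(\deg-D)^2/D$. Deleting the vertices of degree above $2D$ thus removes at most $4N$ edges in expectation. Also delete every vertex on a short cycle, the first vertex of every violating path, and one vertex of every violating forest. These are $o(N)$ vertices in expectation, and each removes at most $2D$ further edges. The remaining induced subgraph has $(1-o(1))ND$ edges in expectation, so some outcome has all four properties. ∎

We use the following bound to show that small subgraphs of $G$ consist mostly of long paths.

**Theorem 3.1** (Moore bound, [2]). *Let $g$ be even. A graph with girth at least $g$ and average degree $\delta\ge2$ has at least $(\delta-1)^{g/2-1}$ vertices.*

**Theorem 3.2.** *On the graph $G$, every set of at most $\Delta$ of the forms (3) is linearly independent.*

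*Proof.* Suppose a nontrivial dependency is supported on a set $W$ of at most $\Delta$ edges. Every unknown that occurs in these forms must occur in at least two of them. In particular the subgraph $W$ has minimum degree at least 2. We will find a key that occurs only once.

Let $W$ have $a$ vertices, $a+\sigma$ edges and $c$ components. Then $\sigma\ge0$ and $a\le\Delta$. Every component contains a cycle, so $c\le a/g\le a/(12K)$. Also $\sigma<a/(8K)$, since otherwise Theorem 3.1 gives

$$a\ge\Big(1+\frac1{4K}\Big)^{g/2-1}\ge2^{(g/2-1)/(4K)}>\Delta.$$

Choose a rooted spanning tree in each component, and list the resulting forest in depth-first order. Call a vertex *exceptional* if it is a root, is a repeat, has degree at least 3 in $W$, or is an end of an edge of $W$ outside the forest. Call the other vertices *ordinary*. By property 4, the number $Z$ of exceptional vertices satisfies

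$$Z<c+\frac a{4K}+2\sigma+2(\sigma+c)<\frac aK .$$

An ordinary vertex has a parent, one child and no other neighbour in $W$. The ordinary vertices thus form downward chains. Each maximal chain is followed by its own exceptional vertex, so there are at most $Z$ of them. Cut the chains into disjoint *segments* of $4t+1$ vertices. Since $K\ge(4t+1)(st+1)+1$, the number of segments is at least

$$\frac{a-Z}{4t+1}-Z>stZ.$$

Say that $v$ *carries* the triple $(r,l,\alpha)$ if $v_{r,l}=\alpha$. An ordinary vertex *introduces* the triples given by its new values. As it is not a repeat, it is the first vertex to carry them, so each triple is introduced at most once. The exceptional vertices carry at most $stZ$ triples in all. Hence there is a segment $v_0,\dots,v_{4t}$ none of whose introduced triples is carried by an exceptional vertex.

By property 3, this segment has a block $r$ with an isolated position $h$, witnessed by $h_1<h<h_2$. Write $l_i$ for the level of $v_{i-1}v_i$ in this block, and let $e=v_{h-1}v_h$. The vertices

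$$v_{h_1},\dots,v_{h_2-1}\tag{4}$$

agree in all coordinates $(r,l)$ with $l>l_h$. We claim that no other vertex of $W$ agrees with them in all these coordinates.

Such a vertex would carry the triple $\gamma$ that $v_{h_1}$ introduces at coordinate $(r,l_{h_1})$. From any carrier of $\gamma$, climb towards the root for as long as the parent also carries $\gamma$. All carriers are ordinary, so the last vertex reached introduces $\gamma$ and equals $v_{h_1}$. The carriers therefore form a downward chain of ordinary vertices starting at $v_{h_1}$. If the chain reaches $v_{h_2}$, coordinate $(r,l_{h_2})$ changes there. It never regains its old value along the chain, because the chain has no repeats. This proves the claim.

An edge of $W$ with key $\kappa_r(e)$ must therefore join two of the vertices (4) and have level $l_h$ in block $r$. Since $h$ is isolated, $e$ is the only such edge. This is a contradiction. ∎

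### 3.2. A Factorisation of Constant Rank

Let $E$ be the edge set of $G$. A single score matrix can test both whether a pair lies in $E$ and whether its label vanishes. The adjacency test below adapts the determinant method of Göös et al. [13].

**Theorem 3.3.** *There is $\tau<0$ such that, for every assignment of the unknowns, some real matrix $\mathbf S$ of rank at most $3^{s+1}+15s$ satisfies*

$$\mathbf S_e>0\ \text{ if } e\in E,\ y_e=0;\qquad \tau<\mathbf S_e<0\ \text{ if } e\in E,\ y_e\ne0;\qquad \mathbf S_e<\tau\ \text{ if } e\notin E.$$

*Proof.* Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$ and put $\zeta=e^{\mathrm i\pi/p}$. Set $z_\kappa=0$ for keys that do not occur. For $\Gamma\ge2$ define

$$A_r(v)=\sum_{l=1}^t\Gamma^l\,v_{r,l}\,\zeta^{\,z_{(r,l,v_{r,l+1},\dots,v_{r,t})}},\qquad A^0_r(v)=\sum_{l=1}^t\Gamma^l\,v_{r,l}.$$

Let the edge $e=uv$ have level $l$ in block $r$. In $A_r(u)-A_r(v)$ the terms above $l$ cancel, and those below $l$ have total modulus at most $4q\Gamma^{l-1}$. Also $A_r^0(u)-A_r^0(v)=\Gamma^l(u_{r,l}-v_{r,l})$. Hence

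$$\left|\frac{A_r(u)-A_r(v)}{A^0_r(u)-A^0_r(v)}-\zeta^{\,z_{\kappa_r(e)}}\right|\le\frac{4q}\Gamma.\tag{5}$$

For all users $u$ and items $v$ let

$$\mathbf F_{uv}=\operatorname{Re}\Big[\zeta^{2x_u+2x_v}\prod_r\big(A_r(u)-A_r(v)\big)^2\Big]-\cos(\pi/p)\prod_r\big(A^0_r(u)-A^0_r(v)\big)^2 .$$

Each squared difference has rank at most 3. Rank is submultiplicative under entrywise products, and taking real parts at most doubles it. So $\mathbf F$ has rank at most $2\cdot3^s+3^s$.

On an edge $e$, divide $\mathbf F_e$ by the last product, which is positive. By (5), the quotient tends to $\cos(2\pi y_e/p)-\cos(\pi/p)$ as $\Gamma\to\infty$. For large $\Gamma$, then, $\mathbf F_e$ is positive if $y_e=0$ and negative otherwise.

To test adjacency in block $r$, put $\delta_l=u_{r,l}-v_{r,l}$ and $\psi_a=\sum_l\delta_l\lambda_l^a$ for $a=0,1,2$. Here $\lambda_1,\dots,\lambda_t$ are algebraically independent reals. Let

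$$\mathbf T^r_{uv}=\psi_0\psi_2-\psi_1^2=\sum_{l<l'}\delta_l\delta_{l'}(\lambda_l-\lambda_{l'})^2 .$$

The coefficient of $\lambda_l\lambda_{l'}$ is $-2\delta_l\delta_{l'}$. So $\mathbf T^r_{uv}=0$ exactly when at most one $\delta_l$ is nonzero, and by parity this means exactly one. The matrix $\mathbf T^r$ is a quadratic form in the difference of a user vector and an item vector in $\mathbb R^3$. It has rank at most 5, so its entrywise square has rank at most $\binom62=15$.

Choose $\tau<0$ below every value of $\mathbf F$, over the finitely many assignments. Then $\mathbf S_{uv}=\mathbf F_{uv}-\Lambda\sum_r(\mathbf T^r_{uv})^2$ has the required properties for large $\Lambda$. ∎

### 3.3. Hardness at the Top of the List

Call a recommender *local* if it computes each user's list by adaptively reading at most $2^{\sqrt{\log n}}$ entries of $\mathbf X$. It may know $G$ and use unlimited computation. Call a recommender *shallow* if membership in the top lists is decided by randomised AND/OR/NOT circuits of polynomial size and constant depth.

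**Theorem 3.4.** *Fix $s\ge1$ and $\epsilon\in(0,1)$, and let $k=3^{s+1}+15s$. For infinitely many $n$ there are $m\in[n/4,4n]$, a list length $\ell=(\log n)^{O(1)}$ and a random rank-$k$ model with the following properties.*

1. *With probability $1-o(1)$, $d\ge(\log n)^{s/30}$ and the true scores attain $\mathrm{LAUC}_\ell\ge1-\epsilon$.*
2. *Under Assumption 3.1, every efficient recommender has $\mathbb E\,\mathrm{Rec}_{\ell/\epsilon}\le\epsilon$ for large $n$. In particular $\mathbb E\,\mathrm{LAUC}_\ell\le\epsilon$.*
3. *For local recommenders and for shallow recommenders, the same bounds hold without any assumption.*

*Proof.* Use the users and items of $G$. By property 1 of Lemma 3.2, $m,n\in[N/4,N]$. Put $\mu=\theta=\epsilon/3$, fix a prime $p\ge45/\epsilon^2$, and let $\ell=\lceil4D/p\rceil$. Draw the unknowns uniformly. For $e\in E$ set

$$\beta_e=\begin{cases}1-\mu&\text{if } y_e=0,\\ \mu/(p-1)&\text{otherwise,}\end{cases}\qquad\mathbf P_e=\theta\beta_e,$$

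and set $\mathbf P_e=0$ outside $E$. By Theorem 3.3 this is a rank-$k$ model, with a fixed link $f$.

*Part 1.* By Theorem 3.2 the labels are uniform and pairwise independent. By Chebyshev's inequality, with probability $1-o(1)$, both $\sum_e\beta_e$ and the number of zero labels are $(1+o(1))|E|/p$. Then $d\ge(1-o(1))\theta D/(4p)$, which exceeds $(\log n)^{s/30}$ by (2).

Let $R_u$ count the zero labels at user $u$. Its mean and variance are at most $2D/p$, so $\mathbb E\max(0,R_u-\ell)\le\sqrt{2D/p}$. The true scores rank these $R_u$ items first. In expectation, only $O(N\sqrt D)=o(|E|)$ zero labels therefore fall outside the top $\ell$. Hence $\mathrm{Rec}_\ell\ge1-\mu-o(1)$ with probability $1-o(1)$. Since $\ell=o(n)$, the same holds for the local AUC.

*Part 2.* Let $\mathbf B$ be the matrix of the forms (3). It has $|E|\le2DN$ rows, each with $s+2$ nonzero entries. By Theorem 3.2 and (2), it is covered by Assumption 3.1.

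A recommender gives the following test on $\mathbf b\in\mathbb F_p^E$. Draw independent bits $\nu_e$ with mean $\theta$. Set $\mathbf X_e=\nu_e\,\mathcal I(b_e=0)$ on $E$ and $\mathbf X_e=0$ elsewhere. Run the recommender, and let $\mathcal L$ be the set of edges that it places in the top $\ell/\epsilon$. Draw a uniform edge $e$, and accept if

$$e\in\mathcal L,\qquad\nu_e=0,\qquad b_e=0.$$

For large $t$ we have $|\mathcal L|\le N\ell/\epsilon\le10|E|/(p\epsilon)$.

If $\mathbf b$ is uniform, then given the bits $\nu$, the entries $b_e$ with $\nu_e=0$ are uniform and independent of $\mathbf X$. The test accepts with probability at most $10/(p^2\epsilon)$.

If $\mathbf b$ is a noisy codeword, then $\mathbf X$ has exactly the law prescribed by our model. Given the unknowns and $\mathbf X$, the event $\{\nu_e=0,\ b_e=0\}$ has probability

$$(1-\mathbf X_e)\frac{(1-\theta)\beta_e}{1-\theta\beta_e}\ \ge\ (1-\theta)(1-\mathbf X_e)\beta_e .$$

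We have $\sum_{e\in\mathcal L}\beta_e=\mathrm{Rec}_{\ell/\epsilon}\sum_e\beta_e$ and $\mathbb E\sum_e\mathbf X_e\beta_e\le\theta|E|/p$. The test thus accepts with probability at least

$$\frac{1-\theta}{p}\Big(\mathbb E\,\mathrm{Rec}_{\ell/\epsilon}-\theta-o(1)\Big).$$

Whenever the test has advantage $o(1)$, it follows that

$$\mathbb E\,\mathrm{Rec}_{\ell/\epsilon}\le\theta+\frac{10}{(1-\theta)p\epsilon}+o(1)\le\frac{2\epsilon}3+o(1).\tag{6}$$

We may fix the internal randomness of the test without decreasing its advantage. For an efficient recommender the result is a circuit of polynomial size, and Assumption 3.1 gives (6).

*Part 3.* By Theorem 3.2, any $\lfloor\Delta\rfloor$ entries of a noisy codeword are independent and uniform. For a local recommender the test adaptively reads at most $\Delta$ entries of $\mathbf b$. Its advantage is zero, and (6) holds.

For a shallow recommender the test is a constant-depth circuit in the bits $\mathcal I(b_e=0)$. Replace each $b_e$ by the first $n$ binary digits of a uniform point of $[b_e/p,(b_e+1)/p)$. These digits are independent uniform bits if $\mathbf b$ is uniform, and $\lfloor\Delta\rfloor$-wise independent uniform bits if $\mathbf b$ is a noisy codeword. A constant-depth comparison with $1/p$ recovers $\mathcal I(b_e=0)$, except with probability at most $2^{-n}$.

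By Braverman's theorem [6], $(\log(L/\delta))^{O(h^2)}$-wise independence fools circuits of size $L$ and depth $h$ to within $\delta$. Since $\Delta$ eventually exceeds every power of $\log n$, the advantage is $o(1)$, and (6) holds again. ∎

Taking $s=1$ gives rank 24. The gap carries over to every weight that is close to 1 at position $\ell$ and close to 0 at position $\ell/\epsilon$. One example is $\phi(r)=1-\tanh(r\sqrt\epsilon/\ell)$, the form of weighting proposed in [11].

Theorem 3.2 has one more unconditional consequence. The label $y_e$ is independent of any $\lfloor\Delta\rfloor-1$ entries of $\mathbf X$ other than $\mathbf X_e$. Every polynomial of degree at most $2^{\sqrt{\log n}}$ in the other entries is therefore exactly uncorrelated with $\mathbf P_e$.

**Corollary 3.1.** *Under Assumption 3.1, there are no constant $C$ and function $d_0$ such that, for every $k$, an efficient recommender given $\ell$ comes within $1/2$ of the optimal $\mathrm{LAUC}_\ell$, in expectation, on all rank-$k$ models with $d\ge d_0(k)(\log n)^C$.*

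*Proof.* Apply Theorem 3.4 with $s>30C$ and $\epsilon=1/5$. ∎

For predicting signs on a given set of entries, the setting of [18], rank 2 is already enough.

**Corollary 3.2.** *Suppose Assumption 3.1 holds and fix $\mu\in(0,1/2)$. There is a random matrix of rank at most 2 with the following property on $E$, a set of at least $(m+n)(\log n)^{1/30}$ entries. Hide a uniform entry of $E$ and reveal the signs of all the others, each flipped independently with probability $\mu$. Circuits of polynomial size predict the hidden sign with probability at most $1/2+o(1)$.*

*Proof.* Take $s=1$ and $p=2$, and define $A_1$ with $-1$ in place of $\zeta$. The matrix $(-1)^{x_u+x_v}(A_1(u)-A_1(v))$ has rank at most 2. By (5), for large $\Gamma$ its sign on an edge is $(-1)^{y_e}$ times the known sign of $A_1^0(u)-A_1^0(v)$. A predictor with success probability $1/2+\delta$ thus predicts a hidden entry of a noisy codeword with probability $1/2+(1-2\mu)\delta$. For a uniform vector that probability is $1/2$, so $\delta\le o(1)$. ∎

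### 3.4. Generalisation Bounds

We now show that the obstruction disappears with unlimited computation, with the AUC in place of the local AUC, or with bounded factors and a margin. The arguments combine standard tools with the following result.

**Theorem 3.5** (Containers, [7, Theorem 2.6]). *For any $n$ points in $\mathbb R^h$ and any $\delta\in(0,1/2)$, there is a family of $(h/\delta)^{O(h)}$ subsets with the following property. The points of any halfspace are contained in a member of the family that has at most $\delta n$ additional points.*

**Theorem 3.6.** *Let $\mathbf P\in[0,1]^{m\times n}$ be any nonzero matrix, and let $\epsilon\in(0,1)$.*

1. *For every $\phi$, exhaustive search has $\mathbb E\,Q_\phi\ge Q^*_{\phi,k}-O(\sqrt{k/d})$.*
2. *There are $\rho$ and $d_0$, depending only on $k$ and $\epsilon$, such that for $d\ge d_0$ Optimisation (1) has expected AUC at least that of the best rank-$k$ ranking minus $\epsilon$.*
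3. *There are $\rho$ and $d_0$, depending only on $R$ and $\epsilon$, with the following property. If $d\ge d_0$, $\|\mathbf S\|_{\max}\le R$ and no row of $\mathbf S$ has more than $\ell$ positive entries, then Optimisation (1) has $\mathbb E\,\mathrm{Rec}_\ell\ge|\mathbf P|^{-1}\sum_{i,j}\mathbf P_{ij}\,\mathcal I(\mathbf S_{ij}\ge1)-\epsilon$.*

*Proof.* *Part 1.* The set of pairs in the top $\ell$ of a rank-$k$ ranking is the positive support of a nowhere-zero matrix of rank at most $k+2$. To see this, subtract a small multiple of the item index and a threshold for each user.

Let $V=(k+2)(m+n)$. By Warren's bound [20], $h\ge V$ quadratics in $V$ variables have at most $(8eh/V)^V$ strict sign patterns. These sets of pairs therefore have VC dimension $O(V)$. Symmetrisation and the Rademacher bound for VC classes give

$$\mathbb E\sup_{\mathcal L}\Big|\sum_{e\in\mathcal L}(\mathbf X_e-\mathbf P_e)\Big|=O\big(\mathbb E\sqrt{V|\mathbf X|}\big)=O\big(\sqrt{V|\mathbf P|}\big).$$

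Every $\phi$ is a nonnegative combination of the functions $\mathcal I(r\le\ell)$, with total weight at most 1. Dividing by $|\mathbf P|$ proves the claim.

*A bound for Optimisation (1).* By Grothendieck's inequality, the supremum of $|\langle\mathbf X-\mathbf P,\mathbf H\rangle|$ over $\|\mathbf H\|_{\max}\le\rho$ is at most $2\rho$ times its maximum over rank-one sign matrices. There are at most $2^{m+n}$ of these. By symmetrisation and Massart's lemma, the expected supremum is $O(\rho\sqrt{(m+n)|\mathbf P|})$. Given the solution $\hat{\mathbf H}$, the sampled ranking has expected quality at least $\langle\mathbf P,\hat{\mathbf H}\rangle/|\mathbf P|$. So for every feasible $\mathbf H$ and $\rho\ge1$,

$$\mathbb E\,Q_\phi\ge\frac{\langle\mathbf P,\mathbf H\rangle}{|\mathbf P|}-O\Big(\frac\rho{\sqrt d}+\frac1d\Big).\tag{7}$$

Let $\delta=1/\lceil4/\epsilon\rceil$. It remains to find a good feasible $\mathbf H$ in each case.

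*Part 2.* Let $\pi^*$ be the best rank-$k$ ranking, with item factors $\mathbf v_j$. Its top sets are cut out by halfspaces from the points $(\mathbf v_j,j)\in\mathbb R^{k+1}$. For $l\in[1/\delta]$, Theorem 3.5 gives a container $C_{il}$ of size at most $(l+1)\delta n$ for the top $\lfloor l\delta n\rfloor$ items of user $i$. Let $l_{ij}$ be the least $l$ such that $j\in C_{il'}$ for all $l'\ge l$, and put

$$\mathbf H_{ij}=\max\big(0,\,1-(l_{ij}+1)\delta\big)\ \ge\ 1-\pi^*_i(j)/n-2\delta.$$

Sorting by increasing $l_{ij}$ puts item $j$ at position at most $(l_{ij}+1)\delta n$, so $\mathbf H$ satisfies the second constraint in (1). Each row of $\mathbf H$ is determined by $1/\delta$ containers. There are thus at most $\rho^2$ distinct rows, for some $\rho$ depending only on $k$ and $\delta$. Assigning a standard basis vector to each distinct row shows that $\|\mathbf H\|_{\max}\le\rho$. Now apply (7).

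*Part 3.* Choose a polynomial $h$ with $h(x)\le\mathcal I(x>0)$ on $[-R,R]$ and $h\ge1-2\delta$ on $[1,R]$. Put $\mathbf H_{ij}=h(\mathbf S_{ij})$. Sorting $\mathbf S$ verifies the second constraint in (1). The max-norm is submultiplicative under entrywise products, so $\|\mathbf H\|_{\max}$ is bounded in terms of $R$ and $\delta$. Again apply (7). ∎

On the models of Theorem 3.4, exhaustive search therefore attains local AUC $1-\epsilon-o(1)$ from the same data on which efficient recommenders attain at most $\epsilon$. Part 3 gives a computational reason for controlling the norms of the factors, in addition to the statistical reason given in [11].

## 4. Related Work

Srebro, Alon and Jaakkola [18] used sign-pattern counting to obtain distribution-free generalisation bounds for low-rank prediction. Part 1 of Theorem 3.6 follows their argument, and (7) follows the max-norm analysis of [19]. Efficient algorithms with guarantees use more than the rank. One-bit completion [10] and collaborative ranking from comparisons [16] bound the size of the scores, while [12] and [15] impose Lipschitz conditions. Theorem 3.4 indicates that some condition beyond the rank is needed at the top of the list.

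Hardt et al. [14] prove conditional hardness of matrix completion at constant rank, but for algorithms that must output a low-rank matrix. Lower bounds for unrestricted outputs are known when each observation involves three parameters. Daniely, Linial and Shalev-Shwartz [9] treat agnostic learning of halfspaces over 3-sparse vectors, and Barak and Moitra [4] treat tensor completion. Our use of a learner as a distinguisher follows [9]. The gap conjectured for block models [21] is bounded once the number of blocks is fixed. We know of no earlier result in which, at fixed rank and accuracy, efficient algorithms with unrestricted output need a superlinear number of matrix entries.

The functions $A_r$ extend the familiar rank-2 representation of lexicographic comparison by putting a secret phase on each prefix. The adjacency test, and the use of a large multiple of its square to combine two tests, come from [13]. Lemma 3.2 uses the deletion method of Erdős. The passage from linear independence of rows to hardness for restricted algorithms is standard; see [5].

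Assumption 3.1 concerns all sparse matrices without short dependencies, whereas the usual hardness assumption concerns random ones. Related conjectures have recently been refuted. Błasiok et al. [5] give counterexamples with polylogarithmically many nonzero entries per row, and [22] gives counterexamples with a vanishing noise rate. We use a constant row weight, a constant noise rate and a fixed field, and we know of no counterexample in that regime.

## 5. Conclusion

At fixed rank, a constant number of interactions per user contains enough information to optimise both the AUC and the local AUC. For the AUC this information can be extracted in polynomial time. Under Assumption 3.1, for the local AUC it cannot, even in a correctly specified model of rank 24, and no fixed power of $\log n$ suffices for all ranks.

The result has two limitations. We have not derived the general lower bound from the hardness of random sparse systems. The bound is also asymptotic, with large constants, so it does not explain the behaviour of any particular dataset. The main open question is whether, at constant rank, efficient recommendation at the top of the list needs only polylogarithmically many interactions per user or needs $n^{\Omega(1)}$.
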